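# The Range of Minimax Rates Compatible With a Given Spectrum in Density Estimation From Covariate Information

Claude

*Autonomous unpublished manuscript*

An age density can be estimated from covariates by inverting a symmetric operator built from the conditional density of covariate given age. We ask how fast the convergence can be when that operator is prescribed. Suppose that the conditional density is compactly supported and has $r$ bounded derivatives, that the eigenvalues are of order $j^{-\alpha}$ with $\alpha>2r+1$, and that the target density is smooth and positive, with Fourier coefficients $O(j^{-\beta})$. White-noise theory predicts the mean squared rate $m^{-(2\beta-1)/(2\beta+\kappa)}$, with $\kappa=\alpha$, from $m$ covariate values. If the eigenfunctions obey the same bounds as the trigonometric system and $\beta\ge r+1$, we prove that no conditional density permits $\kappa<\max(r+1,\alpha/2)$. Every larger $\kappa\le\alpha$ gives the exact minimax rate for some conditional density, and all of these examples share one operator. Their rates are attainable when the conditional density is learned from a labelled sample of comparable size, whereas ridge and spectral cutoff estimators cannot beat the white-noise rate even when it is known. For arbitrary eigenfunctions and $\beta\ge(\alpha+1)/2$, the limit becomes $\max\{r+1,\,1+r(\alpha-1)/(2r+1)\}$, and we show that this is sharp along a sequence of sample sizes.

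KEY WORDS: Calibration; Fisher information; Ill-posed problem; Label shift; Minimax lower bound; Mixture model; Regularization.

## 1. INTRODUCTION

A scientist who wants the age density of a fish stock can measure the lengths of many fish. Ages are available for far fewer, and those may come from another stock. Elmore, Hall, and Troynikov (2006), hereafter EHT, modelled this situation by two independent random samples. The first, $\mathbf U_1,\dots,\mathbf U_m$, consists of $p$-variate covariates of individuals whose unobserved ages have density $g$ on $\mathcal I=[0,1]$. The second, $(\mathbf S_1,T_1),\dots,(\mathbf S_n,T_n)$, consists of covariates and ages from a population with age density $f_T$.

The two populations share the conditional density $k(\mathbf u,v)$ of the covariate at age $v$. Following fisheries usage, we call $k$ the *key*. The density of $\mathbf U_i$ is

$$
(Kg)(\mathbf u)=\int k(\mathbf u,v)\,g(v)\,dv. \tag{1}
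$$

EHT estimated $g$ by regularized inversion of $A=K^*K$. They bounded the mean integrated squared error of their ridge estimator in terms of the eigenvalues $\theta_j$ of $A$ and the coefficients $\gamma_j$ of $g$ in the eigenfunctions $\phi_j$. Their leading example has $\theta_j\asymp j^{-\alpha}$ and $\gamma_j$ of order $j^{-\beta}$. Define

$$
\rho(\kappa)=\frac{2\beta-1}{2\beta+\kappa}. \tag{2}
$$

If $Kg$ were observed in white noise, the optimal exponent would be $\rho(\alpha)$. EHT's exponent is smaller, and it is natural to expect that $\rho(\alpha)$ marks the limit of possible improvement. We show that it does not, and we find the limit.

Let the key have compact support and $r$ bounded derivatives, as in EHT, and let $\alpha>2r+1$. Put

$$
\kappa_1=\max\Big(r+1,\ \frac\alpha2\Big),\qquad
\kappa_0=\max\Big(r+1,\ 1+\frac{r(\alpha-1)}{2r+1}\Big). \tag{3}
$$

Suppose first that the eigenfunctions obey the same bounds as the trigonometric system and that $\beta\ge r+1$. Then no key admits an exponent above $\rho(\kappa_1)$, even if the key is known (Theorem 1). Conversely, a single operator $A$ arises from keys $k_\kappa$, $\kappa_1<\kappa\le\alpha$, whose minimax exponents are exactly $\rho(\kappa)$ (Theorem 2). So when $\alpha\ge2r+2$, the eigenvalues and eigenfunctions together determine the effective degree of ill-posedness to within a factor of 2, and no more closely.

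In these examples the faster rates remain attainable when the key is unknown, with $\min(m,n)$ as the sample size. The estimator that attains them satisfies a general risk bound (Theorem 4). Ridge and cutoff estimators do not attain them, even with the key known and the smoothing parameters chosen by an oracle.

For arbitrary eigenfunctions and $\beta\ge(\alpha+1)/2$, the lower bound holds with $\kappa_0$ in place of $\kappa_1$. This value is also sharp, although for $\alpha>2r+2$ we prove sharpness only along a sequence of sample sizes (Theorem 3). When $r=1$ and $\alpha$ is large, $\kappa_0$ is about $\alpha/3$.

Optimal rates for inverse problems with an estimated operator have been obtained by Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008) in white noise, and by Hall and Horowitz (2005) and Chen and Reiss (2011) in instrumental regression. Model (1) is now also studied as continuous target shift. Kim, Zhang, Zhao, and Tian (2024) analyzed a Tikhonov method, and Liu and Guo (2026) gave rates for spectral methods, in a reproducing kernel norm, that are optimal in a capacity-independent sense. These results do not say what is possible for an individual key.

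Lower bounds for an individual kernel usually rely on special structure (Fan 1991), or on a sampled density that is bounded away from zero (Johnstone and Silverman 1990). The latter condition cannot hold here, because $Kg$ is continuous on $\mathbb R^p$ and compactly supported. Roueff and Rydén (2005) and Rebafka and Roueff (2015) gave general lower bounds for mixing densities and evaluated them for particular families. It is known that densities are easier to estimate where they are small (Patschkowski and Rohde 2016; Ray and Schmidt-Hieber 2016), and that a minority of precise observations can govern a deconvolution rate (Delaigle and Meister 2008). Our examples use both effects. To our knowledge, the limits (3), their sharpness, and the construction with a common operator are new.

## 2. METHODOLOGY

### 2.1 Overview

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product, and $|\cdot|$ for the Euclidean norm. Let $F=K1$ be the covariate density when age is uniform. For a finite partition $\mathcal C$ of $\mathbb R^p$, define, with $0/0=0$,

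$$
Q(h)=\int\frac{(Kh)^2}{F},\qquad
Q_{\mathcal C}(h)=\sum_{\Omega\in\mathcal C}\frac{\big(\int_\Omega Kh\big)^2}{\int_\Omega F}. \tag{4}
$$

These measure Fisher information in the direction $h$, before and after the covariates are binned. By the Cauchy–Schwarz inequality, $Q_{\mathcal C}\le Q$, and merging cells cannot increase $Q_{\mathcal C}$.

The form $Q(h)$ can be much larger than $\langle h,Ah\rangle=\int(Kh)^2$. Suppose that a fraction $w$ of individuals have covariates revealing which of $J$ equal age classes they belong to. Suppose also that these covariate values are spread over an otherwise unoccupied set of unit volume. In each of $J$ directions, such individuals contribute $w$ to $Q$ but only $w^2$ to $A$. The spectrum therefore allows $w\approx J^{-\alpha/2}$, and smoothness of the key allows $w\approx J^{-r-1}$. This suggests $\kappa_1$. Narrower age classes suggest $\kappa_0$.

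### 2.2 Spectral Estimators

When the key is known, EHT's ridge, cutoff, and hybrid estimators all take the form

$$
\hat g=\sum_j t_j\,\theta_j^{-1}\hat\alpha_j\phi_j,\qquad
\hat\alpha_j=\frac1m\sum_{i=1}^m(K\phi_j)(\mathbf U_i),\qquad
1\ge t_1\ge t_2\ge\cdots\ge0. \tag{5}
$$

We call (5) a *spectral estimator*. The $t_j$ may depend in any way on the data and on the true $g$.

### 2.3 A Weighted Estimator

The next estimator uses neither $k$ nor $f_T$. Choose an orthonormal basis $\phi_1,\phi_2,\dots$ of $L_2(\mathcal I)$, which need not consist of eigenfunctions. Choose also integers $J,\nu\ge1$, a partition $\mathcal C$ with $D$ cells, and an upper bound $B$ for $g$. Put $\boldsymbol\phi=(\phi_1,\dots,\phi_J)^{\rm T}$.

Divide the labelled data into $2\nu-1$ pairs of subsamples, all disjoint and of size $\lfloor n/(4\nu-2)\rfloor$. Within a subsample, let $W_i$ be the length of the set of points of $\mathcal I$ whose nearest observed age is $T_i$. Carry out steps 1 and 2 for each pair, and then step 3.

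1. From the first subsample, compute $\hat{\mathbf z}(\mathbf u)$, the $W_i$-weighted average of $\boldsymbol\phi(T_i)$ over those $i$ for which $\mathbf S_i$ lies in the same cell as $\mathbf u$. Put $\hat{\mathbf z}=\mathbf 0$ on empty cells.

2. Using the second subsample, solve
$$
\Big\{\sum_iW_i\,\hat{\mathbf z}(\mathbf S_i)\boldsymbol\phi(T_i)^{\rm T}\Big\}\hat{\boldsymbol\gamma}=\frac1m\sum_{i=1}^m\hat{\mathbf z}(\mathbf U_i), \tag{6}
$$
taking $\hat{\boldsymbol\gamma}=\mathbf 0$ if the matrix is singular. Call $\hat{\boldsymbol\gamma}^{\rm T}\boldsymbol\phi$ a candidate.

3. Among closed $L_2$ balls that are centered at a candidate and contain at least $\nu$ candidates, take the smallest. Let $\bar g$ be the projection of its center onto $\{h:\|h\|\le B\}$.

Averaging within cells supplies the weight $1/F$ that is present in $Q$ and absent from $A$. The ingredients are familiar. Equation (6) is a split-sample instrumental variables equation with estimated instruments (Newey 1990; Angrist and Krueger 1995), related to the method of Lipton, Wang, and Smola (2018) for finitely many labels. The weights are of Gasser and Müller (1979) type, and step 3 is the median device studied by Hsu and Sabato (2016).

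## 3. THEORETICAL PROPERTIES

### 3.1 A Lower Bound for Every Key

Fix integers $p,r\ge1$. Call a key *admissible* if it has compact support, it has $r$ bounded derivatives on $\mathbb R^p\times\mathcal I$, and $A$ is one-to-one. Piecewise polynomial approximation in $v$ gives $\sum_{j>J}\theta_j=O(J^{-2r})$. Hence $\theta_j\asymp j^{-\alpha}$ forces $\alpha\ge2r+1$, and we exclude only the boundary value.

We use the following condition on a basis, where $d\ge1$:

$$
\sup_{v\in\mathcal I}\sum_{j\le J}\phi_j^{(s)}(v)^2\le CJ^{d(2s+1)}\qquad\text{for all }J. \tag{7}
$$

The basis is *regular* if (7) holds with $d=1$ for $0\le s\le r$. The trigonometric system is regular.

Let $\|h\|_{(r)}=\max_{s\le r}\|h^{(s)}\|_\infty$. Define $\mathcal G=\mathcal G(\beta,B)$ to be the set of densities $g$ on $\mathcal I$ such that

$$
g\ge B^{-1},\qquad \|g\|_{(r)}\le B,\qquad |\langle g,\phi_j\rangle|\le Bj^{-\beta}\quad\text{for all }j.
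$$

The first two conditions keep $g$ within EHT's assumptions. When $k$ is known, the minimax risk is

$$
R_m(k)=\inf_{\hat g}\sup_{g\in\mathcal G}E\|\hat g-g\|^2 .
$$

In practice $n$ is smaller than $m$, so we also need a bound that reflects the cost of learning the key. A very limited form of ignorance suffices. Fix $\zeta\in(0,1)$, however small, and a density $f_T$ with $B^{-1}\le f_T\le B$. Suppose that $k$, $\zeta$, and $f_T$ are known, and that the true key is

$$
k^\dagger(\mathbf u,v)=(1-\zeta)k(\mathbf u,v)+\zeta(Kg^\dagger)(\mathbf u) \tag{8}
$$

for an unknown $g^\dagger\in\mathcal G$. Let $R_{mn}(k)$ be the minimax risk from both samples, with the supremum taken over $g,g^\dagger\in\mathcal G$. The class $\mathcal G$ is still defined by the eigenfunctions belonging to $k$.

Put $N=\min(m,n)$. The letters $c$ and $C$ denote positive constants that do not depend on the sample sizes.

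**Theorem 1.** Assume that $k$ is admissible, that $\theta_j\asymp j^{-\alpha}$ with $\alpha>2r+1$, and that $\mathcal G(\beta,B/2)$ is nonempty. Assume also one of the following:

(a) the eigenfunctions are regular, $\beta\ge r+1$, and $\kappa_*=\kappa_1$;

(b) $\beta\ge(\alpha+1)/2$ and $\kappa_*=\kappa_0$.

Then, for all sufficiently large $m$ and $n$,

$$
c\,m^{-\rho(\kappa_*)}\le R_m(k)\le C\,m^{-\rho(\alpha)},\qquad R_{mn}(k)\ge c\,N^{-\rho(\kappa_*)}. \tag{9}
$$

The upper bound in (9) is classical. The lower bounds hold for each key separately, and they require no condition on how $F$ approaches zero.

### 3.2 Keys With a Common Operator

**Theorem 2.** Let $\alpha>2r+1$, $\beta\ge r+1$, and $B\ge2$. There is an operator $A$ with trigonometric eigenfunctions, and with $\theta_j=\epsilon^2j^{-\alpha}$ for some $\epsilon>0$ and all $j\ge2$, that has the following properties.

(i) For each $\kappa\in(\kappa_1,\alpha]$ there is an admissible key $k_\kappa$, with operator $A$, such that
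$$
R_m(k_\kappa)\asymp m^{-\rho(\kappa)},\qquad R_{mn}(k_\kappa)\asymp N^{-\rho(\kappa)}. \tag{10}
$$
The estimator $\bar g$, with the trigonometric basis, $\nu=2$, a suitable $J$, and bins of suitable equal width in the first covariate, has maximum risk $O(N^{-\rho(\kappa)})$ under $k_\kappa$ and under the associated keys (8).

(ii) There is an admissible key $k$, with operator $A$, such that $R_m(k)=O\{m^{-\rho(\kappa_1)}(\log m)^{2r+3}\}$.

(iii) For each $k_\kappa$, and for the key in (ii), every spectral estimator satisfies $\sup_{g\in\mathcal G}E\|\hat g-g\|^2\ge c\,m^{-\rho(\alpha)}$ for large $m$.

The keys are supported in one compact set, and their first $r$ derivatives have a common bound.

If $\alpha\le2r+2$, then $\kappa_0=\kappa_1$, and Theorem 2 shows that both parts of Theorem 1 are sharp. The remaining case needs eigenfunctions that concentrate on short intervals.

**Theorem 3.** Let $\alpha>2r+2$, $\beta\ge(\alpha+1)/2$, and $B\ge2$. There are an operator $A$, with $\theta_j=\epsilon^2j^{-\alpha}$ for $j\ge2$, and admissible keys $k_\kappa$, $\kappa\in(\kappa_0,\alpha]$, all with operator $A$, such that the lower bounds in (10) hold for all large sample sizes and the upper bounds hold for infinitely many values of $m$ and of $N$, respectively. Hence $\kappa_0$ in Theorem 1(b) cannot be replaced by a larger number.

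To compare these results with EHT's Theorem 1, take $m\ge n$ and $|\gamma_j|\asymp j^{-\beta}$. For any bandwidths and any small ridge parameter $\lambda$, their bound is at least a constant multiple of $\lambda^{-2}n^{-2r/(2r+1)}+\lambda^{(2\beta-1)/\alpha}$. Its exponent is therefore at most

$$
\frac{2r}{2r+1}\cdot\frac{2\beta-1}{2\beta-1+2\alpha}.
$$

For $r=2$, $\alpha=12$, and $\beta=7$, this is .28, and the white-noise exponent is .50. The limit is .65 for regular eigenfunctions and .67 for arbitrary ones.

### 3.3 Rate of Convergence of $\bar g$ to $g$

The upper bounds in Theorems 2 and 3 follow from a general inequality. Let $\Phi_J$ be the span of $\phi_1,\dots,\phi_J$, let $g_J$ be the projection of $g$ onto $\Phi_J$, and put

$$
\mu=\min\{Q_{\mathcal C}(h):h\in\Phi_J,\ \|h\|=1\}.
$$

**Theorem 4.** Assume that the basis satisfies (7) for $s=0,1$, with $1\le d<\beta$; that $g\le B$ and $|\langle g,\phi_j\rangle|\le Bj^{-\beta}$; that $B^{-1}\le f_T\le B$; and that $\int|k(\mathbf u,v)-k(\mathbf u,v')|\,d\mathbf u\le B'|v-v'|$. If $\mu>0$ and $n\ge\max(J^{2d},4\nu)$, then

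$$
E\|\bar g-g\|^2\le C\left\{\frac{J}{N\mu}+\frac{Q(g-g_J)}{\mu}+J^{1-2\beta}+\Big(\frac{DJ^d}{n\mu}\Big)^{\nu}\right\}, \tag{11}
$$

where $C$ depends only on $B,B',\beta,d,\nu$, and the constant in (7).

The theorem requires no smoothness of $f_T$ and no lower bound on the covariate density. For large $\beta$, an ordinary grid of bins suffices, whatever the form of the key.

**Corollary 1.** Use the trigonometric basis, both in $\bar g$ and in the definition of $\mathcal G$. Let $k$ be admissible and $\kappa>0$. Suppose that for all $J$ we have $Q(h)\ge cJ^{-\kappa}\|h\|^2$ on $\Phi_J$ and $Q(h)\le CJ^{-\kappa}\|h\|^2$ on $\Phi_J^\perp$. If $2\beta-1>p(\kappa+1)$, then $\bar g$, with suitable $J$ and $\nu$ and a suitable grid of cubes, has risk $O(N^{-\rho(\kappa)})$ uniformly over $\mathcal G$.

The smoothing parameters of $\bar g$ depend on $\beta$ and $\kappa$, and we do not treat adaptation. The keys in Theorems 2 and 3 are designed to be extreme, and they are not proposed as growth models.

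## APPENDIX: PROOFS

Constants do not depend on $J$ or on the levels $l$ and $L$ introduced below. The operator $h\mapsto\langle h,y\rangle y$ is written $y\otimes y$.

### A.1 Proof of Theorem 1

Since $Kg$ is bounded, $\theta_j^{-1}\hat\alpha_j$ has mean $\gamma_j$ and variance at most $C/(m\theta_j)$. Cutting the series at $J\asymp m^{1/(2\beta+\alpha)}$ gives the upper bound. For the lower bounds, put $\mathcal J=\{J+1,\dots,(r+2)J\}$.

**Lemma A.1.** Assume the conditions of Theorem 1, and let $\kappa>0$. Suppose that for each large $J$, the span of $\{\phi_j:j\in\mathcal J\}$ contains orthonormal functions $\psi_1,\dots,\psi_J$ with
$$
\sum_{i\le J}Q(\psi_i)\le CJ^{1-\kappa}. \tag{A.1}
$$
Then $R_m(k)\ge cm^{-\rho(\kappa)}$ and $R_{mn}(k)\ge cN^{-\rho(\kappa)}$ for large $m$ and $n$.

*Proof.* Fix $g_0\in\mathcal G(\beta,B/2)$, and write $\tilde\psi=\psi-g_0\int\psi$. Let $\delta=c_0J^{-\beta}$. For $\mathbf t\in[-\delta,\delta]^{\mathcal J}$, put $h_{\mathbf t}=\sum_{j\in\mathcal J}t_j\phi_j$.

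In case (a), (7) gives $\|h_{\mathbf t}\|_{(r)}\le C\delta J^{r+1}$. In case (b), $h_{\mathbf t}=K^*y$, where $y=\sum t_j\theta_j^{-1}K\phi_j$. Differentiation under the integral sign then gives
$$
\|h_{\mathbf t}\|_{(r)}\le C\|y\|=C\Big(\sum t_j^2/\theta_j\Big)^{1/2}\le C\delta J^{(\alpha+1)/2}.
$$
In both cases, $\|\tilde h_{\mathbf t}\|_{(r)}\le Cc_0$ and $|\langle\tilde h_{\mathbf t},\phi_j\rangle|\le Cc_0j^{-\beta}$ for all $j$. Choose $c_0$ so small that, whenever $|a|\le1/\zeta$, the function $g_0+a\tilde h_{\mathbf t}$ lies in $\mathcal G$ and exceeds $g_0/2$. For such $a$ and any $\psi$,
$$
\int\frac{(K\tilde\psi)^2}{K(g_0+a\tilde h_{\mathbf t})}\le2\left\{\int\frac{(K\psi)^2}{Kg_0}-\Big(\int\psi\Big)^2\right\}\le BQ(\psi). \tag{A.2}
$$

Take $g=g_0+\tilde h_{\mathbf t}$. Let $\mathbf x$ be a unit vector, and put $\psi=\sum_{j\in\mathcal J}x_j\phi_j$. We claim that the Fisher information for $\mathbf t$ in the direction $\mathbf x$ is at most $CNQ(\psi)$, where $N$ is read as $m$ if the key is known. For a known key, this follows from (A.2). It also follows from (A.2) for the keys (8) when $m\le n$, on taking $g^\dagger=g_0$.

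When $n<m$, take $g^\dagger=g_0-\zeta^{-1}(1-\zeta)\tilde h_{\mathbf t}$. Then $\mathbf U_i$ has density $Kg_0$ for every $\mathbf t$, so the unlabelled sample carries no information. The directional derivative of $k^\dagger$ is $-(1-\zeta)K\tilde\psi$, and $k^\dagger\ge\zeta Kg^\dagger$. By (A.2), each labelled pair carries information at most $\zeta^{-1}BQ(\psi)$. This proves the claim.

Give the $t_j$ independent prior densities $\delta^{-1}\cos^2\{\pi t/(2\delta)\}$, each of which has information $\pi^2/\delta^2$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk in a given direction below by the reciprocal of the sum of the mean sample information and the prior information. Thus, for any estimator $\hat{\mathbf t}$,
$$
E\{\mathbf x^{\rm T}(\hat{\mathbf t}-\mathbf t)\}^2\ge\{CNQ(\psi)+\pi^2\delta^{-2}\}^{-1}.
$$
Sum over the directions of $\psi_1,\dots,\psi_J$, use convexity and (A.1), and take $J\asymp N^{1/(2\beta+\kappa)}$. This gives
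$$
E|\hat{\mathbf t}-\mathbf t|^2\ge\frac{J}{CNJ^{-\kappa}+\pi^2\delta^{-2}}\ge cJ^{1-2\beta}.
$$

The linear map taking $\mathbf t$ to $(\langle\tilde h_{\mathbf t},\phi_j\rangle)_{j\in\mathcal J}$ differs from the identity by $O(J^{1/2-\beta})$ in operator norm. For large $J$, applying its inverse to the coefficients of $\hat g-g_0$ turns any $\hat g$ into an estimator with $|\hat{\mathbf t}-\mathbf t|\le2\|\hat g-g\|$. The lemma follows. ∎

It remains to verify (A.1) with $\kappa=\kappa_*$. The piecewise polynomials of degree less than $r$ on $J$ equal subintervals of $\mathcal I$ form a space of dimension $rJ$. Let $\Pi$ be the orthogonal projection onto it. Since $\mathcal J$ has $(r+1)J$ elements, we may choose $\psi_1,\dots,\psi_J$ orthogonal to this space.

Write $k_{\mathbf u}=k(\mathbf u,\cdot)$ and $X(\mathbf u)=\sum_i\langle k_{\mathbf u},\psi_i\rangle^2$. Then
$$
\sum_iQ(\psi_i)=\int\frac XF,\qquad \int X=\sum_i\langle\psi_i,A\psi_i\rangle\le CJ^{1-\alpha}. \tag{A.3}
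$$
We bound $X/F$ in three ways. Each uses $k_{\mathbf u}\ge0$, $\int k_{\mathbf u}=F(\mathbf u)$, and the finite volume of the support.

First,
$$
X(\mathbf u)\le\|k_{\mathbf u}-\Pi k_{\mathbf u}\|^2=\langle k_{\mathbf u}-\Pi k_{\mathbf u},k_{\mathbf u}\rangle\le\|k_{\mathbf u}-\Pi k_{\mathbf u}\|_\infty F(\mathbf u)\le CJ^{-r}F(\mathbf u).
$$
So (A.1) holds with $\kappa=r+1$.

Second, on any subinterval of length $\tau\le1$, the function $k_{\mathbf u}$ is within $C\tau^r$ of a polynomial of degree less than $r$. Equivalence of norms on these polynomials gives $\|k_{\mathbf u}\|_\infty\le C(F/\tau+\tau^r)$. Taking $\tau=\min(1,F^{1/(r+1)})$, and recalling that $F$ is bounded, we obtain
$$
X\le\|k_{\mathbf u}\|_\infty F\le CF^{(2r+1)/(r+1)}.
$$
Therefore $X/F\le CX^{r/(2r+1)}$. Hölder's inequality and (A.3) give (A.1) with $\kappa=1+r(\alpha-1)/(2r+1)$.

Third, if the eigenfunctions are regular, then $\sum_i\psi_i^2\le\sum_{j\in\mathcal J}\phi_j^2\le CJ$. Minkowski's inequality gives $X^{1/2}\le CJ^{1/2}F$, and so $X/F\le C(JX)^{1/2}$. The Cauchy–Schwarz inequality and (A.3) give (A.1) with $\kappa=\alpha/2$.

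The first and third bounds prove case (a). The first and second prove case (b). ∎

### A.2 Construction of the Keys

We take $p=1$. For $p>1$, multiply each key by a fixed smooth, compactly supported density of unit $L_2$ norm in the other coordinates, and bin only the first coordinate. This preserves $A$, $Q$, and $Q_{\mathcal C}$, and otherwise changes only constants.

Each key will have an informative part, which places mass where there is otherwise none, and a second part that brings the operator up to its prescribed value.

For Theorem 2, put $d=1$ and $\kappa_*=\kappa_1$. For Theorem 3, put $d=(\alpha-1)/(2r+1)>1$ and $\kappa_*=\kappa_0$. In both cases,
$$
\kappa_*\ge1+dr,\qquad 2\kappa_*+d-1\ge\alpha,\qquad \alpha>d(2r+1). \tag{A.4}
$$

*Step 1: Functions of age.* We need nested spaces $\mathcal E_1\subset\mathcal E_2\subset\cdots$ of smooth functions, containing the constants and having dense union in $L_2(\mathcal I)$, with dimensions $J_l\in[2^l,2^{l+2}]$. We also need at most $2^{l+1}$ functions $\omega_{li}\in\mathcal E_l$ at each level $l$. These must satisfy
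$$
\|h^{(s)}\|_\infty\le C2^{ld(s+1/2)}\|h\|\qquad(h\in\mathcal E_l,\ 0\le s\le r+1), \tag{A.5}
$$
$$
\omega_{li}\ge0,\qquad\sum_i\omega_{li}\le1,\qquad0<\int\omega_{li}\le2^{-ld}. \tag{A.6}
$$
It then follows that $\|\omega_{li}^{(s)}\|_\infty\le C2^{lds}$ and, by the Cauchy–Schwarz inequality, that
$$
I_l(h)\equiv\sum_i\frac{\langle h,\omega_{li}\rangle^2}{\int\omega_{li}}\le\|h\|^2. \tag{A.7}
$$
Let $P_l$ be the orthogonal projection onto $\mathcal E_l$. Choose an orthonormal basis with $\phi_1=1$ and $\Phi_{J_l}=\mathcal E_l$. By (A.5), this basis satisfies (7).

For Theorem 2, let $\mathcal E_l$ consist of the trigonometric polynomials of period 1 and degree less than $2^l$, and use the trigonometric basis. Let $\mathcal F_l(v)=\sum_{|j|<2^l}(1-|j|2^{-l})\cos(2\pi jv)$ be the Fejér kernel, and put
$$
\omega_{li}(v)=2^{-l-1}\mathcal F_l(v-i2^{-l-1}),\qquad1\le i\le2^{l+1}.
$$
Condition (A.5) is immediate. Averaging over the points $i2^{-l-1}$ integrates trigonometric polynomials of degree less than $2^{l+1}$ exactly. This gives (A.6), and it shows that $I_l(h)=\|\mathcal F_l*h\|^2$. In particular,
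$$
I_{L+1}(h)\ge\tfrac14\|h\|^2\qquad(h\in\mathcal E_L). \tag{A.8}
$$

For Theorem 3, fix a smooth nonzero function $\omega$ supported in $(0,1)$, with $0\le\omega\le1$. Choose $c_d\le1$ so that $c_d\sum_l2^{l(1-d)}\le\frac12$. Let $\omega_{li}$, $1\le i\le2^l$, be translates of $\omega(2^{ld}v/c_d)$, placed side by side from 0 in order of level. Their supports are disjoint, lie in $[0,\frac12]$, and accumulate at a single point. Condition (A.6) holds.

Let $\mathcal H$ be the orthogonal complement of the constants and all the $\omega_{li}$. Define a bounded projection onto $\mathcal H$ by first removing the components along the $\omega_{li}$, and then subtracting a multiple of a fixed smooth density on $(\frac12,1)$ to make the integral zero. This projection preserves smoothness of functions that vanish near the accumulation point. Such functions are dense, so $\mathcal H$ has a smooth orthonormal basis $\xi_1,\xi_2,\dots$.

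Choose positive integers $L_j$ with $L_{j+1}>\alpha L_j+1$ and $\sum_{i\le j}\|\xi_i\|_{(r+1)}\le2^{L_j/2}$. Let $\mathcal E_l$ be spanned by the constants, the $\omega_{l'i}$ with $l'\le l$, and the $\xi_j$ with $L_j\le l$. Decompose $h\in\mathcal E_l$ accordingly as $h_1+h_2+h_3$. Since $h_3\perp h_1+h_2$ and $h_2$ vanishes on $(\frac12,1]$, each part has norm at most $3\|h\|$. Bounding the three parts separately gives (A.5).

If $L=\lceil\alpha L_j\rceil$ and $h\in\mathcal E_L$, then $h_1+h_3\in\mathcal E_{L_j}$. Also, the $\omega_{li}$ are orthogonal and $\int\omega_{li}\asymp\|\omega_{li}\|^2$. The identity $\|h\|^2=\langle h,h_2\rangle+\langle h,h_1+h_3\rangle$ therefore yields
$$
\|h\|^2\le C\Big\{\sum_{l\le L}I_l(h)+\|P_{L_j}h\|^2\Big\}\qquad(h\in\mathcal E_L,\ L=\lceil\alpha L_j\rceil). \tag{A.9}
$$

*Step 2: Functions of the covariate.* Let $q$ be a smooth density on $\mathbb R$, supported in $[0,8]$, that equals $i/10$ on $[2i,2i+1]$ for $i=0,1,2,3$. Thus $q=0$ on $[0,1]$. We call the other three intervals the *plateaus*.

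Let $\ell_l$ be the largest integer power of 2 not exceeding $2^{-l-4}l^{-2}$. At level $l$, take one interval $\Delta_{li}$ of length $\ell_l$ for each $\omega_{li}$, and further intervals $\Delta'_{lt}$, $1\le t\le J_l$, of the same length. Place all of them side by side from 0 in order of level. They are dyadic intervals, and their total length is less than 1.

Fix a smooth density $\chi$ supported in $(0,1)$, and let $\chi_\Delta$ be its rescaling to a density on the interval $\Delta$. Put
$$
a_\Delta(u)=\chi_\Delta(u)-2\chi_\Delta(u-2)+\chi_\Delta(u-4),\qquad
a_{li}=a_{\Delta_{li}},\qquad
b_{lt}(u)=\frac{a_{\Delta'_{lt}}(u-2)}{\sigma_l},
$$
where $\sigma_l^2=6\|\chi\|^2/\ell_l$. Then $\|a_{li}\|=\sigma_l$ and $\|b_{lt}\|=1$. The functions $a_{li}$ and $b_{lt}$ have mutually disjoint supports. Being second differences, they integrate to zero and are orthogonal to $q$.

Let $\epsilon$ and $\eta$ be small constants, to be chosen in that order. Take any sequence satisfying
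$$
0<w_l\le\eta\,l^{-2r-3}2^{-l\kappa_*}, \tag{A.10}
$$
and define
$$
k(u,v)=q(u)+\sum_{l\ge1}\Big\{w_l\sum_ia_{li}(u)\omega_{li}(v)+\sum_{t\le J_l}b_{lt}(u)y_{lt}(v)\Big\}, \tag{A.11}
$$
where the functions $y_{lt}\in\mathcal E_l$ are specified in the next step. By orthogonality, the operator of this key is
$$
\|q\|^2\,1\otimes1+\sum_l\Big(H_l+\sum_ty_{lt}\otimes y_{lt}\Big),\qquad H_l=w_l^2\sigma_l^2\sum_i\omega_{li}\otimes\omega_{li}. \tag{A.12}
$$
By (A.6), (A.7), (A.10), and (A.4),
$$
\|H_l\|\le Cw_l^2l^22^{l(1-d)}\le C\eta^22^{-l\alpha}.
$$

*Step 3: Matching the operator.* Put $J_0=0$, $c_1=4^{-\alpha}/2$, and
$$
A_l=c_12^{-l\alpha}P_l+\sum_{J_{l-1}<j\le J_l}\Big(j^{-\alpha}-c_1\sum_{i\ge l}2^{-i\alpha}\Big)\phi_j\otimes\phi_j .
$$
Then $c_12^{-l\alpha}P_l\le A_l\le C2^{-l\alpha}P_l$ and $\sum_lA_l=\sum_jj^{-\alpha}\phi_j\otimes\phi_j$. If $\eta/\epsilon$ is small enough, the operator $M_l=\epsilon^2A_l-H_l$ satisfies
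$$
\tfrac12c_1\epsilon^22^{-l\alpha}P_l\le M_l\le C\epsilon^22^{-l\alpha}P_l. \tag{A.13}
$$
Put $y_{lt}=M_l^{1/2}o_{lt}$, where $o_{l1},\dots,o_{lJ_l}$ is an orthonormal basis of $\mathcal E_l$. Then $\sum_ty_{lt}\otimes y_{lt}=M_l$, and (A.12) becomes
$$
A=\|q\|^2\,1\otimes1+\epsilon^2\sum_jj^{-\alpha}\phi_j\otimes\phi_j .
$$
This operator is one-to-one and does not depend on the $w_l$.

We choose the $o_{lt}$ so that, for $0\le s\le r$,
$$
\|y_{lt}^{(s)}\|_\infty\le C(l2^{-l})^{1/2}\,Y_{ls},\qquad Y_{ls}=\epsilon\,2^{-l\alpha/2}\,2^{ld(s+1/2)}. \tag{A.14}
$$
To see that this is possible, take a uniformly distributed random basis. By (A.5) and (A.13), $y_{lt}^{(s)}(v)=\langle o_{lt},x\rangle$ for a nonrandom $x\in\mathcal E_l$ with $\|x\|\le CY_{ls}$. The spherical cap bound (Ball 1997, lemma 2.2) states that
$$
P(|\langle o_{lt},x\rangle|>\tau\|x\|)\le2\exp(-J_l\tau^2/2).
$$
Take $\tau^2$ to be a large constant multiple of $l/J_l$. Apply a union bound over $t$, over $s$, and over a grid of values of $v$ with mesh $2^{-l(d+1)}$. With positive probability, (A.14) holds on the grid. Between grid points, (A.5) for the derivative of order $s+1$ shows that $y_{lt}^{(s)}$ changes by at most $C2^{-l}Y_{ls}$. This proves (A.14).

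*Step 4: Admissibility.* Since $\ell_l^{-1}\le Cl^22^l$ and $d\ge1$, the partial derivatives of order at most $r$ of $w_la_{li}\omega_{li}$ are bounded by
$$
Cw_l\,l^{2r+2}2^{l(1+dr)}\le C\eta/l.
$$
By (A.14), those of $b_{lt}y_{lt}$ are bounded by
$$
C\epsilon\,l^{2r+2}\,2^{-l\{\alpha-d(2r+1)\}/2}.
$$
Here $C$ does not depend on $\epsilon$, $\eta$, or the $w_l$. Both bounds tend to zero, and the terms have disjoint supports. Hence (A.11) converges in $C^r$, with a bound common to all sequences (A.10).

Choose $\epsilon$, and then $\eta$, so small that (A.13) holds and every term is at most $1/20$ in absolute value. Then $k\ge1/20$ on the plateaus. On $[0,1]$ only the nonnegative terms $w_l\chi_{\Delta_{li}}\omega_{li}$ appear, and elsewhere $k=q$. Also, $\int k(u,v)\,du=1$ for each $v$. So $k$ is an admissible key.

*Step 5: Information.* The intervals $\Delta_{li}$ at level $l$ contribute exactly $w_lI_l(h)$ to $Q(h)$. If $h\perp\mathcal E_L$, this contribution vanishes for $l\le L$. The plateaus contribute at most $20\langle h,Ah\rangle$, and the rest of the line contributes nothing, because $\int h=0$. By (A.7),
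$$
Q(h)\le\Big(\sum_{l>L}w_l+C2^{-L\alpha}\Big)\|h\|^2\qquad(h\perp\mathcal E_L). \tag{A.15}
$$

Let $\mathcal C_L$ consist of the dyadic intervals of length $\ell_{L+1}$ in $[0,8]$, together with the rest of the line. It has $D\le CL^22^L$ cells. For $l\le L+1$, each of $\Delta_{li}$, $\Delta'_{lt}+2$, and $\Delta'_{lt}+4$ is a union of cells. Moreover,
$$
2\int_{\Delta'_{lt}+2}Kh-\int_{\Delta'_{lt}+4}Kh=\frac{4\langle h,y_{lt}\rangle}{\sigma_l},
$$
and the integral of $F$ over either of these two intervals is at most $C\ell_l$. Together, they therefore contribute at least $c\langle h,y_{lt}\rangle^2$ to $Q_{\mathcal C_L}(h)$. Summing over $t$ and using (A.13), we obtain, for all $h$,
$$
Q_{\mathcal C_L}(h)\ge\sum_{l\le L+1}\big\{w_lI_l(h)+c2^{-l\alpha}\|P_lh\|^2\big\}. \tag{A.16}
$$

### A.3 Proofs of Theorems 2 and 3

For $\kappa\in(\kappa_*,\alpha]$, let $k_\kappa$ be the key (A.11) with $w_l=c_\kappa2^{-l\kappa}$, where $c_\kappa$ is small enough for (A.10). Call every $L$ *usable* in the case of Theorem 2. In the case of Theorem 3, call $L$ usable if $L=\lceil\alpha L_j\rceil$ for some $j$; then $2^{-L_j\alpha}\ge2^{-L\kappa}$. From (A.15), (A.16), and (A.8) or (A.9),
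$$
\begin{aligned}
Q(h)&\le C2^{-L\kappa}\|h\|^2&&\text{for }h\perp\mathcal E_L\text{ and all }L,\\
Q_{\mathcal C_L}(h)&\ge c\,2^{-L\kappa}\|h\|^2&&\text{for }h\in\mathcal E_L\text{ and usable }L.
\end{aligned}\tag{A.17}
$$

*Lower bounds.* The uniform density lies in $\mathcal G(\beta,B/2)$. The first line of (A.17) gives (A.1) with $\psi_i=\phi_{J+i}$. Lemma A.1 now yields both lower bounds in (10).

*Upper bounds.* Let $L$ be large and usable, and let $N\asymp2^{L(2\beta+\kappa)}$. Apply Theorem 4 with $J=J_L$, $\mathcal C=\mathcal C_L$, and $\nu=2$. In both theorems $\beta>d+\frac12$, so its conditions hold. By (A.17), the first three terms in (11) are $O(J^{1-2\beta})$. The last is $O(L^4J^{2+2d-4\beta})$, which is smaller. So the risk of $\bar g$ under $k_\kappa$ is $O(N^{-\rho(\kappa)})$. When the key is known, we may simulate a labelled sample of size $m$, and the same bound follows for $R_m(k_\kappa)$.

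Next consider the keys (8), and mark the associated quantities with a dagger. We have $K^\dagger h=Kh^\sharp$, where $h^\sharp=(1-\zeta)h+\zeta g^\dagger\int h$, and $B^{-1}F\le F^\dagger\le BF$. If $h\perp\mathcal E_L$, then $h^\sharp=(1-\zeta)h$, so the first line of (A.17) persists. If $h\in\mathcal E_L$, then $\int P_Lh^\sharp=\int h$. It follows that
$$
\|P_Lh^\sharp\|\ge\frac{1-\zeta}{1+B}\|h\|,\qquad\|h^\sharp-P_Lh^\sharp\|\le C2^{L(1/2-\beta)}\|h\|.
$$
Now $Q_{\mathcal C_L}^{1/2}$ is a seminorm bounded by $Q^{1/2}$. The triangle inequality shows that the second line of (A.17) also persists for large usable $L$, uniformly in $g^\dagger$. Theorem 4 therefore gives the upper bound for $R_{mn}(k_\kappa)$. This proves Theorem 2(i) and Theorem 3.

For Theorem 2(ii), take equality in the upper bound of (A.10). With $J=J_L$ and $\mathcal C=\mathcal C_L$, (A.8), (A.15), and (A.16) give $\mu\ge w_{L+1}/4$ and $Q(g-g_J)\le Cw_{L+1}J^{1-2\beta}$. Apply (11) to a simulated labelled sample of size $m$, with $\nu=2$ and $2^L\asymp m^{1/(2\beta+\kappa_1)}$.

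*Spectral estimators.* Let $J=\lfloor(c_2m)^{1/(2\beta+\alpha)}\rfloor$ and
$$
g=1+c_0J^{-\beta}\sum_{2J<j\le3J}\phi_j .
$$
This density lies in $\mathcal G$ for small $c_0$. Put $\sigma=c_0J^{1/2-\beta}$. Let $\mathbf Z_1$ and $\mathbf Z_2$ be the vectors of errors $\theta_j^{-1}\hat\alpha_j-\gamma_j$ for $J<j\le2J$ and for $2J<j\le3J$. Since $E|\mathbf Z_2|^2\le CJ^{\alpha+1}/m$, we may fix $c_2$ so small that $P(|\mathbf Z_2|>\sigma)\le1/32$.

The vector $\mathbf Z_1$ is an average of $m$ independent copies of the centered vector $\mathbf X=(\theta_j^{-1}K\phi_j(U))_{J<j\le2J}$. Bessel's inequality gives $|\mathbf X|^2\le CJ^{2\alpha}$. For $j\ge2$, (A.11) shows that at least five-sixths of $\|K\phi_j\|^2=\theta_j$ comes from the plateaus, where $Kg\ge1/20$. Hence $E|\mathbf X|^2\ge cJ^{\alpha+1}$. For large $m$,
$$
E|\mathbf Z_1|^4\le3(E|\mathbf Z_1|^2)^2+m^{-3}E|\mathbf X|^4\le(3+CJ^{\alpha-1}/m)(E|\mathbf Z_1|^2)^2\le4(E|\mathbf Z_1|^2)^2 .
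$$
By the Paley–Zygmund inequality, $|\mathbf Z_1|^2\ge\frac12E|\mathbf Z_1|^2$ with probability at least $1/16$.

Thus, with probability at least $1/32$, both $|\mathbf Z_1|\ge c\sigma$ and $|\mathbf Z_2|\le\sigma$. Consider (5) on this event. If $t_{2J}\ge\frac14$, the error on the first block is at least $|\mathbf Z_1|/4$. Otherwise, the second block of $\hat g$ has norm at most $(\sigma+|\mathbf Z_2|)/4\le\sigma/2$, and the error there is at least $\sigma/2$. So $E\|\hat g-g\|^2\ge c\sigma^2$, which proves Theorem 2(iii). ∎

### A.4 Proofs of Theorem 4 and Corollary 1

For a vector- or matrix-valued function $y(\mathbf u,v)$, write $E_0y=\iint yk\,d\mathbf u\,dv$ and $\widehat Ey=\sum_iW_iy(\mathbf S_i,T_i)$, the sum being over one subsample. For matrices, $|\cdot|$ is the Frobenius norm.

**Lemma A.2.** Assume the conditions of Theorem 4. If $|y|\le M$ and $|y(\mathbf u,v)-y(\mathbf u,v')|\le\Lambda(\mathbf u)|v-v'|$, then
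$$
E|\widehat Ey-E_0y|^2\le C\big[n^{-1}E_0|y|^2+n^{-2}\{M^2+(E_0\Lambda)^2\}\big].
$$

*Proof.* Let $v^*$ be the observed age nearest to $v$. An interval of length $x$ contains none of $n'$ independent ages with probability at most $(1-x/B)^{n'}$. Hence $E(v-v^*)^2\le Cn^{-2}$ and $E(W_i^2\mid T_i)\le Cn^{-2}$.

Given the ages, the variance of $\widehat Ey$ is at most $\sum_iW_i^2\int|y(\mathbf u,T_i)|^2k(\mathbf u,T_i)\,d\mathbf u$. The expectation of this sum is at most $Cn^{-1}E_0|y|^2$.

The conditional mean of $\widehat Ey$ is $\int Y(v^*)\,dv$, where $Y(v)=\int y(\mathbf u,v)k(\mathbf u,v)\,d\mathbf u$. Also, $E_0y=\int Y$ and
$$
|Y(v^*)-Y(v)|\le|v-v^*|\Big\{B'M+\int\Lambda(\mathbf u)k(\mathbf u,v)\,d\mathbf u\Big\}.
$$
Minkowski's integral inequality completes the proof. ∎

Put $\varepsilon_n=DJ^d/(n\mu)$. Since $\|\bar g-g\|\le2B$, we may assume that $\varepsilon_n\le1$. Let $\pi_\Omega=\int_\Omega F$. Cells with $\pi_\Omega=0$ almost surely contain no data, and we ignore them. On each other cell, put $\mathbf z=\pi_\Omega^{-1}\int_\Omega K\boldsymbol\phi$.

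The matrix $\boldsymbol\Gamma=E_0(\mathbf z\mathbf z^{\rm T})$ represents $Q_{\mathcal C}$ on $\Phi_J$. Its least eigenvalue is $\mu>0$ and its rank is at most $D$, so $J\le D$. By (7), each of $|\boldsymbol\phi|^2$, $|\mathbf z|^2$, and $|\hat{\mathbf z}|^2$ is at most $CJ^d$, and $|\boldsymbol\phi'|^2\le CJ^{3d}\le CnJ^d$.

*The first subsample.* Fix a cell $\Omega$, and put $\hat\pi_\Omega=\widehat E1_\Omega$ and $\boldsymbol\xi=\widehat E\{1_\Omega(\boldsymbol\phi-\mathbf z)\}$. Lemma A.2 gives
$$
E(\hat\pi_\Omega-\pi_\Omega)^2\le C(\pi_\Omega n^{-1}+n^{-2}),\qquad E|\boldsymbol\xi|^2\le CJ^d(\pi_\Omega n^{-1}+n^{-2}).
$$
On $\Omega$, whether or not the cell is empty,
$$
\pi_\Omega(\hat{\mathbf z}-\mathbf z)=\boldsymbol\xi+(\pi_\Omega-\hat\pi_\Omega)(\hat{\mathbf z}-\mathbf z).
$$
Hence $\pi_\Omega E|\hat{\mathbf z}-\mathbf z|^2\le CJ^d/n$ if $\pi_\Omega\ge1/n$. If $\pi_\Omega<1/n$, the same bound follows from $|\hat{\mathbf z}-\mathbf z|^2\le CJ^d$.

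Put $\mathbf x=\boldsymbol\Gamma^{-1/2}\hat{\mathbf z}$, $\mathbf x_0=\boldsymbol\Gamma^{-1/2}\mathbf z$, and $\tau^2=E_0|\mathbf x-\mathbf x_0|^2$. Summing over cells gives $E\tau^2\le C\varepsilon_n$.

*The second subsample.* Condition on the first subsample, and suppose that $\tau\le\frac14$. Then $E_0|\mathbf x|^2\le3J$ and $|\mathbf x|^2\le CJ^d/\mu$. Define
$$
\widehat{\mathbf M}=\widehat E(\mathbf x\boldsymbol\phi^{\rm T})\boldsymbol\Gamma^{-1/2},\qquad
\mathbf M=E_0(\mathbf x\boldsymbol\phi^{\rm T})\boldsymbol\Gamma^{-1/2}.
$$
Because $\mathbf x$ is constant on cells, $\mathbf M=E_0(\mathbf x\mathbf x_0^{\rm T})$. Because $E_0(\mathbf x_0\mathbf x_0^{\rm T})$ is the identity, $\mathbf M$ is within $\tau$ of the identity in operator norm. By Lemma A.2,
$$
E|\widehat{\mathbf M}-\mathbf M|^2\le C\left\{\frac{J^{d+1}}{n\mu}+\frac{J^{2d}}{(n\mu)^2}+\frac{J^{3d+1}}{n^2\mu}\right\}\le C\varepsilon_n .
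$$
Call the pair of subsamples *good* if $\tau\le\frac14$ and $|\widehat{\mathbf M}-\mathbf M|\le\frac14$. By Markov's inequality, a pair fails to be good with probability at most $C\varepsilon_n$. For a good pair, $\widehat{\mathbf M}^{-1}$ has operator norm at most 2.

Let $\boldsymbol\gamma$ be the coefficient vector of $g_J$. Equation (6) gives $\widehat{\mathbf M}\boldsymbol\Gamma^{1/2}(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)=\mathbf e_1+\mathbf e_2+\mathbf e_3$, where
$$
\mathbf e_1=\frac1m\sum_i\mathbf x(\mathbf U_i)-\int\mathbf x\,Kg,\qquad
\mathbf e_2=\int\mathbf x\,K(g-g_J),\qquad
\mathbf e_3=(E_0-\widehat E)(\mathbf xg_J).
$$
We bound these terms conditionally on the first subsample only. Since $Kg\le BF$, we have $E|\mathbf e_1|^2\le3BJ/m$. The Cauchy–Schwarz inequality, applied in each unit direction, gives $|\mathbf e_2|^2\le(1+\tau)^2Q(g-g_J)$.

Summing over dyadic blocks of indices, and using (7) and $\beta>(d+1)/2$, we find that $\|g_J\|_\infty\le C$ and $\|g_J'\|_\infty\le CJ^d$. Lemma A.2 then gives
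$$
E|\mathbf e_3|^2\le C\left(\frac Jn+\frac{J^d}{n^2\mu}+\frac{J^{2d+1}}{n^2}\right)\le\frac{CJ}n .
$$
Combining these bounds with $\|g-g_J\|^2\le CJ^{1-2\beta}$ yields
$$
E\big(\|\hat{\boldsymbol\gamma}^{\rm T}\boldsymbol\phi-g\|^2\,1_{\rm good}\big)\le C\left\{\frac J{N\mu}+\frac{Q(g-g_J)}\mu+J^{1-2\beta}\right\}. \tag{A.18}
$$

*Selection.* Goodness depends only on the labelled data, so it is independent between pairs. The probability that fewer than $\nu$ pairs are good is therefore at most $C\varepsilon_n^\nu$.

Suppose that at least $\nu$ pairs are good, and let $e$ be the largest error among the good candidates. A ball of radius $2e$ about any good candidate contains at least $\nu$ candidates, so the selected ball has radius at most $2e$. That ball contains at least $\nu$ of the $2\nu-1$ candidates, and hence a good one. Its center is thus within $3e$ of $g$, and the final projection cannot increase the error. Bounding $e^2$ by the sum of the squared errors of the good candidates, and using (A.18), proves (11). ∎

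To prove Corollary 1, cover the support of $F$ by a grid of cubes of side $b\le1$, and add one cell for the rest of $\mathbb R^p$. For $h\in\Phi_J$, put $z_\Omega=\int_\Omega Kh/\int_\Omega F$. Then
$$
Q(h)-Q_{\mathcal C}(h)=\sum_\Omega\int_\Omega\frac{(Kh-z_\Omega F)^2}{F}.
$$
We have $|Kh-z_\Omega F|\le2\|h\|_\infty F$. The same function integrates to zero over $\Omega$ and has Lipschitz constant at most $C\|h\|_\infty$, so it is also bounded there by $Cb\|h\|_\infty$. Hence
$$
Q(h)-Q_{\mathcal C}(h)\le Cb\|h\|_\infty^2\le CbJ\|h\|^2.
$$

Take $b$ to be a small constant multiple of $J^{-\kappa-1}$, and take $J\asymp N^{1/(2\beta+\kappa)}$. Then $\mu\ge cJ^{-\kappa}$ and $\varepsilon_n\le CJ^{p(\kappa+1)+1-2\beta}$. The last exponent is negative. For a sufficiently large fixed $\nu$, every term in (11) is therefore $O(J^{1-2\beta})$. ∎
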